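# Guided Learning from a Shrunk Last Layer Competes with the Linear Probe on Every Smooth Architecture

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guided learning, a generalization of iterated self-distillation, is known to approach stationary points of nonconvex models. This paper bounds the loss that it attains. We consider any smooth network with a linear last layer, trained by plain SGD with a polynomially small functional step-size and stages of random length. With fresh samples and a near-zero initial last layer, the squared test loss falls at a linear rate to the value of ridge regression on the initial features, or below it, however far the features move. For the logistic loss, a similar bound holds up to a squared logarithmic factor. If the initial outputs vanish on a training set and the initial tangent kernel is nonsingular, the squared or softmax cross-entropy training loss falls below any $\varepsilon$ in polynomially many steps. A continuous-time variant extends the squared-loss bound to ReLU networks on finite training sets. Unguided gradient flow violates that bound already for a single neuron.

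## 1. Introduction

This paper studies the quality of the models found by guided learning (Johnson & Zhang, 2020). The model is a network $f_\theta(x)=A\,\phi(w;x)\in\mathbb R^K$ with parameter $\theta=(A,w)$. Here $A$ is the last layer, and the feature map $\phi$ contains all the other layers. Training proceeds in stages. Each stage freezes the current model, forms a guide function by a functional gradient step of size $\alpha$, and moves all layers towards the guide by stochastic gradient descent (SGD). With the cross-entropy loss, this is self-distillation.

Johnson and Zhang proved that the method approaches stationarity, which regular training does as well. Their main thesis was stronger: a sequence of local searches follows a smooth path through a restricted region, and therefore ends at a good model. They supported this by experiments. They also obtained their best ImageNet results by shrinking the last layer before starting.

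We prove a form of this thesis. The benchmark is the *linear probe*, that is, ridge regression on the initial features. For a random network this is a kernel method, and for a pre-trained network it is the usual measure of feature quality. Suppose that $\phi$ is smooth, $\alpha$ is polynomially small, and the stage lengths are geometrically distributed. We show the following.

- From a near-zero last layer, the squared loss falls to the probe's value or below at rate $e^{-\alpha t}$ in the stage number $t$. The parameters stay in a ball whose radius is determined by the probe. With fresh samples, this is a bound on the test loss. A similar loss bound holds for binary self-distillation.
- From zero outputs and a nonsingular tangent kernel, the training loss falls below any $\varepsilon$ in polynomial time. This includes $K$-class self-distillation.

Known guarantees of this kind keep the network close to its linearization, or assume that its Jacobian stays nondegenerate during training (Section 4). Ours need neither. They also need no homogeneity of the hidden layers and no genericity of the data.

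The mechanism is a hidden objective. Starting from zero, the guide asks for the same function at a growing amplitude $c$. Rescaling the last layer is always one way to follow it. We show that the rest of the motion is a descent direction for the ridge objective of the rescaled model $(A/c,w)$. That objective starts at the probe's value, because the features have not yet moved when $c$ is tiny.

**Notation.** $P$ is a distribution of pairs $(x,y)$ with $\|y\|\le1$. We write $\langle\cdot\rangle$ for the mean over $P$ and $\langle\cdot\rangle_B$ for the mean over a mini-batch. Norms of parameters are Euclidean or Frobenius, and norms of derivatives are operator norms. $L_y(f)$ is the loss, $D_{L_y}$ is its Bregman divergence, and $J=\partial f_\theta(x)/\partial\theta$.

## 2. Guided Learning beyond Stationary Points

We fix the setting and the algorithm, identify the hidden objective, and then state the guarantees. All proofs are in Appendix A.

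### 2.1 Framework

**Data.** If $P$ is uniform on a training set, our bounds concern the training loss. If $P$ is the population, each mini-batch is fresh and the bounds concern the test loss.

**Losses.** We use three losses:

- the squared loss $\frac12\|f-y\|^2$;
- the logistic loss, with $K=1$ and $y\in\{0,1\}$;
- the softmax cross-entropy, with one-hot $y$.

Each satisfies $\nabla L_y(f)=p(f)-y$, where $p$ is the identity, the sigmoid or the softmax. The Hessian $H=\nabla p(f)$ satisfies $0\preceq H\preceq I$ and is Lipschitz with an absolute constant.

**Architectures.** Let $\theta_0=(A_0,w_0)$ be the initial parameter. We call the architecture *smooth* if $\phi$ is $C^2$ in $w$ and, for every $r$,
$$
M(r):=\sup_{x\in\operatorname{supp}P,\ \|w-w_0\|\le r}\max\{1,\|\phi\|,\|\partial_w\phi\|,\|\partial_w^2\phi\|\}<\infty .
$$
On bounded inputs, this allows biases, convolutions, skip connections, attention, smooth activations, and layer normalization with its usual stabilizing constant. For standard networks of fixed depth, $M(r)$ grows polynomially.

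**The probe.** The value of the probe on features $w$ is
$$
\rho_\mu(w)=\inf_A\Big[\tfrac12\big\langle\|A\phi(w;x)-y\|^2\big\rangle+\tfrac\mu2\|A\|^2\Big].
$$

**Regularization.** Let $\theta^\circ=(0,w_0)$. We allow a regularizer $R(\theta)=\frac{\alpha\lambda}2\|\theta-\theta^\circ\|^2$, and every result includes the case $\lambda=0$. The $\alpha$-regularized loss of Johnson and Zhang is then
$$
\ell(\theta)=\langle L_y(f_\theta)\rangle+\tfrac\lambda2\|\theta-\theta^\circ\|^2 .
$$

### 2.2 Algorithm

Algorithm 1 is the method GULF2 of Johnson and Zhang. They leave the rule for ending a stage open, and we end it by a coin toss.

> **Algorithm 1** (GULF2 with random stage lengths).
> **Input:** $\theta_0$, $P$. Meta-parameters: $\alpha,\eta,\mu,\lambda,T$. **Output:** $\theta_T$.
>
> For $t=0,\dots,T-1$:
> 1. Set $\theta\leftarrow\theta_t$. Draw an integer $N\ge0$ with $\Pr(N\ge j)=(1+\eta\mu)^{-j}$.
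> 2. Repeat $N$ times: draw an i.i.d. mini-batch $B$ from $P$, of any size, and set
> $$\theta\leftarrow\theta-\eta\nabla_\theta\Big[\big\langle D_{L_y}(f_\theta,f_{\theta_t})+\alpha\nabla L_y(f_{\theta_t})^\top f_\theta\big\rangle_B+R(\theta)\Big].$$
> 3. Set $\theta_{t+1}\leftarrow\theta$.

The parameter $\mu$ only sets the mean stage length $1/(\eta\mu)$. It does not appear in the objective of any stage.

**Assumption 2.1.** *The architecture is smooth. Fix $\varepsilon,\delta,\mu\in(0,1]$, $\lambda\in[0,\mu]$ and a horizon $S\ge1$. Put*
$$
r=2+2\sqrt{SK/\mu},\qquad \Gamma=M(r+1)\,(\|A_0\|+r+2).
$$
*We take $\eta\le\Gamma^{-2}$, $\alpha\le(\eta\varepsilon\delta)^C$ and $T=\lfloor S/\alpha\rfloor$, where $C$ is a sufficiently large absolute constant.*

With the largest permitted $\eta$ and $\alpha$, the expected number of SGD steps is polynomial in $\Gamma$, $1/\varepsilon$ and $1/\delta$. It has no explicit dependence on the number of parameters.

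Our first observation is that the stages follow the Levenberg–Marquardt vector field
$$
d(\theta)=-(G(\theta)+\mu I)^{-1}\nabla\ell(\theta),\qquad G(\theta)=\langle J^\top HJ\rangle .
$$

**Proposition 2.1.** *Let Assumption 2.1 hold, let $\ell(\theta_0)\le K$, and put $\zeta=\alpha^{1/5}$. With probability at least $1-\delta$, there is a piecewise linear curve $\vartheta$ on $[0,S]$ with $\vartheta(0)=\theta_0$ such that, for all $t\le T$ and almost all $s$,*
$$
\|\vartheta(s)-\theta_0\|\le r-1,\qquad \|\vartheta(\alpha t)-\theta_t\|\le\zeta,\qquad \|\vartheta'(s)-d(\vartheta(s))\|\le\zeta .
$$

The proposition controls the velocity of $\vartheta$. We never compare $\vartheta$ with an exact trajectory, since that would require an exponentially small $\alpha$.

The second observation is the hidden objective. For $s>0$, let $c=1-e^{-s}$ and $\lambda_s=(1-c)\mu+c\lambda$, and define
$$
V(s,\theta)=\frac12\Big\langle\Big\|\frac{f_\theta}{c}-y\Big\|^2\Big\rangle+\frac{\lambda_s}2\Big\|\frac Ac\Big\|^2+\frac\lambda{2c}\|w-w_0\|^2 . \tag{1}
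$$

**Proposition 2.2.** *For the squared loss,*
$$
d(\theta)=d^\sharp-c\,(G+\mu I)^{-1}\nabla_\theta V,\qquad d^\sharp=\Big(\frac{1-c}{c}A,\ 0\Big).
$$
*Consequently, if $\lambda\le\mu$, then $V$ is nonincreasing along the flow $\theta'=d(\theta)$.*

The term $d^\sharp$ rescales the last layer at exactly the rate that keeps $A/c$ constant. The other term, which contains all of the feature learning, decreases $V$.

### 2.3 Convergence Analysis

The condition $\|A_0\|\le\alpha$ below holds for a zero-initialized last layer. It also holds for any network after sufficiently strong shrinking of that layer.

**Theorem 2.1 (squared loss, any distribution).** *Let Assumption 2.1 hold with the squared loss and $\|A_0\|\le\alpha$. Write $\rho=\rho_\mu(w_0)$ and $\ell^\circ=\frac12\langle\|y\|^2\rangle$. With probability at least $1-\delta$, for all $t\le T$,*
$$
\ell(\theta_t)\le\rho+e^{-\alpha t}(\ell^\circ-\rho)+\varepsilon, \tag{2}
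$$
$$
\|\theta_t-\theta^\circ\|\le\alpha t\sqrt{2\rho/\mu}+\varepsilon, \tag{3}
$$
$$
\rho_\lambda(w_t)\le\rho+\varepsilon . \tag{4}
$$

No rank or realizability condition is needed, and the factor in front of $\rho$ in (2) is one. The rate does not depend on the architecture or on any eigenvalue.

Inequality (3) makes the restricted search precise. If some last layer $A^*$ fits the labels on the initial features, then $\sqrt{2\rho/\mu}\le\|A^*\|$. Over the horizon $S=\log(1/\varepsilon)$, all layers together then move by at most $S\|A^*\|+\varepsilon$.

With $\lambda=\mu$, inequality (4) says that the learned features are never worse than the initial ones, up to $\varepsilon$, at any stage.

For the cross-entropy, the role of (1) is played by the loss plus a confidence penalty whose weight decreases over time. This gives a bound for binary self-distillation.

**Theorem 2.2 (logistic loss, any distribution).** *Let Assumption 2.1 hold with the logistic loss, $\lambda=0$ and $\|A_0\|\le\alpha$. Let $\tilde\rho$ be the value $\rho_{4\mu}(w_0)$ computed with the labels $2y-1\in\{\pm1\}$. With probability at least $1-\delta$, for all $t\le T$,*
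$$
\ell(\theta_t)\le\min_{0\le b\le\alpha t}\big[e^{-b/2}+b(1+b)\tilde\rho\,\big]+\varepsilon .
$$
*In particular, $\ell(\theta_t)\le\tilde\rho\,\big(1+2\log(1/\tilde\rho)\big)^2+\varepsilon$ once $\alpha t\ge2\log(1/\tilde\rho)$.*

On a finite training set, the same mechanism can use the tangent kernel of all layers, and it extends to any number of classes.

**Theorem 2.3 (global convergence).** *Let $P$ be uniform on $n$ examples. Use the squared loss or the softmax cross-entropy, with $\lambda=0$. Suppose that $f_{\theta_0}(x_i)=0$ for all $i$, and that the stacked Jacobian $\mathbf J$ at $\theta_0$ satisfies $\mathbf J\mathbf J^\top\succeq\sigma^2I_{nK}$ for some $\sigma\in(0,1]$. Let Assumption 2.1 hold with*
$$
S=1+\log\frac{10}\varepsilon,\qquad \mu\le\Big(\frac{\sigma\varepsilon}{2nK\,M(1)\,(1+\|A_0\|)}\Big)^{C_0},
$$
*where $C_0$ is a sufficiently large absolute constant. Then $\ell(\theta_T)\le\varepsilon$ with probability at least $1-\delta$.*

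The rank condition concerns the initial point only. In kernel-regime analyses, $\sigma$ must be large compared with the curvature of the network, which is a requirement on width or scale. Here any $\sigma>0$ suffices, and its size affects only the meta-parameters and the running time.

The hypotheses hold if $A_0=0$ and the $n$ initial feature vectors are linearly independent. They also hold for any smooth network with a nonsingular tangent kernel, after appending the frozen features $\phi(w_0;x)$ with last-layer weights $-A_0$.

**Nonsmooth features.** Smoothness can be dropped if the frozen guide is replaced by a moving average, as in temporal ensembling (Laine & Aila, 2017). Keep a guide value $g$ for each training example, and consider the following system in continuous time $\tau$:
$$
\dot\theta=\langle J^\top(g-f_\theta)\rangle,\qquad \dot g=\mu(f_\theta-g)+\alpha(y-g),\qquad \theta(0)=\theta^\circ,\quad g(0)=0 . \tag{5}
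$$
A solution is an absolutely continuous curve that satisfies (5) almost everywhere, with each $J$ in the Clarke Jacobian.

**Theorem 2.4.** *Let $P$ be uniform on a finite set, and use the squared loss with $\lambda=0$. Let each $\phi(\cdot;x)$ be locally Lipschitz and semialgebraic, as in a ReLU network. For all $\mu,\varepsilon>0$, there is $\alpha_0>0$ such that for $0<\alpha\le\alpha_0$ every solution of (5) satisfies*
$$
\ell(\theta(\tau))\le\rho+e^{-\alpha\tau}(\ell^\circ-\rho)+\varepsilon\quad\text{for all }\tau\ge0,
$$
*with $\rho$ and $\ell^\circ$ as in Theorem 2.1.*

## 3. Comparison with Regular Training

One might expect any descent method to do as well as the probe, since the probe is available from the start. However, regular training can destroy features before the last layer has had time to use them.

Consider one neuron $f_\theta(x)=a\,\chi(w^\top x)$. The activation $\chi$ is either the ReLU or any $C^2$ function with $0\le\chi'\le1$ that agrees with the ReLU outside $(-0.01,0.01)$. Let $P$ be uniform on $x_1=(1,0)$ and $x_2=(-\frac12,\frac14)$, both with label $1$. Start from $a=0$ and $w_0=(0.01,0.06)$.

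**Proposition 3.1.** *In this example, $\rho_\mu(w_0)\le5000\mu$. Nevertheless, gradient flow on the unregularized squared loss has $\ell\ge\frac14$ at all times.*

From the same point, guided learning reaches arbitrarily small loss when $\mu$ is small. This follows from Theorem 2.1 for smooth $\chi$, and from Theorem 2.4 for the ReLU. Failures of regular training are not limited to narrow networks: Boursier and Flammarion (2025) prove one for two-layer ReLU networks of every width with small random initialization.

**The features do move.** In the ReLU example, (5) conserves $\|w\|^2-a^2$, as every gradient flow does for this model (Du et al., 2018). A model that nearly fits both examples has $aw\approx(1,6)$, so it has $\|w\|>2$. The initial norm is below $0.07$. Thus the guide succeeds here far outside the kernel regime.

## 4. Discussion

**Relation to other convergence results.** Daniely (2017) showed that SGD competes with the kernel of the last hidden layer. That analysis, like those based on the tangent kernel, works in a regime where the features change little (Jacot et al., 2018; Chizat et al., 2019).

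Global results for natural gradient and Newton methods likewise assume a stable Jacobian or pass to a kernel limit (Zhang et al., 2019; Riedl et al., 2026). Chen (2023) assumes full rank along the trajectory. Arbel et al. (2023) treat the Gauss–Newton flow for two-layer networks outside the kernel regime, and exclude blow-up when the initial last layer is already nearly optimal. Wang (2026) treats gradient descent on general architectures, and obtains global optimality under a nondegeneracy condition at the limit.

To our knowledge, Theorems 2.1–2.3 are the first polynomial-time bounds on the loss attained by self-distillation that hold for arbitrary smooth feature maps without such conditions.

**Relation to fine-tuning.** Kumar et al. (2022) showed that fine-tuning can distort pre-trained features, and recommended fitting the probe first. That procedure matches the probe by construction. Our results show that guided learning obtains the same protection while training all layers at one learning rate from the first step. They do not say that it beats every tuned form of regular training.

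**Sources of the techniques.** Several ingredients come from earlier work.

- Proximal steps in function space are known to approximate Gauss–Newton steps (Bae et al., 2022).
- Newton flows move the outputs along a straight line (Smale, 1976).
- Geometric stage lengths appear in Lei and Jordan (2017). The link between geometric weights and ridge regression appears in Neu and Rosasco (2018).
- Lyu and Li (2020) use Euler's identity to obtain a monotone normalized quantity in homogeneous networks. Li and Arora (2020) trade rescaling for weight decay in scale-invariant networks.
- The confidence penalty is due to Pereyra et al. (2017).

The new ingredient is the decomposition in Proposition 2.2, together with its cross-entropy analogue. Both use only the linearity of the last layer.

**Distillation.** Risk analyses of repeated self-distillation have mainly concerned linear and kernel models, where it acts as a spectral filter (Mobahi et al., 2020; Pareek et al., 2024; Dang et al., 2026; Lecoiu et al., 2026). The effect shown here is of a different kind. It concerns which basin a nonconvex model enters, and it is present without a regularizer or label noise.

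**Computational cost and limitations.** We have not optimized the exponents, and the step-sizes in Assumption 2.1 are far smaller than those used in practice. Our weight decay is centered at the initial features. Stages of fixed length and batch normalization are not covered. For the softmax loss we bound only the training loss, and a $K$-class version of Theorem 2.2 remains open.

## 5. Conclusion

With small steps, random stage lengths and a shrunk last layer, guided learning on the squared loss descends a ridge objective that starts at the value of the linear probe. This yields bounds on the test loss and on the searched region for every smooth architecture with a linear last layer. A cross-entropy version of the argument gives a test loss bound for binary self-distillation. It also gives polynomial-time global convergence of $K$-class self-distillation from zero outputs and a nonsingular tangent kernel.

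## References

Arbel, M., Menegaux, R., and Wolinski, P. Rethinking Gauss-Newton for learning over-parameterized models. *NeurIPS*, 2023.

Bae, J., Vicol, P., HaoChen, J. Z., and Grosse, R. Amortized proximal optimization. *NeurIPS*, 2022.

Boursier, E. and Flammarion, N. Early alignment in two-layer networks training is a two-edged sword. *JMLR*, 26, 2025.

Chen, T. Global $\mathcal L^2$ minimization at uniform exponential rate via geometrically adapted gradient descent in deep learning. arXiv:2311.15487, 2023.

Chizat, L., Oyallon, E., and Bach, F. On lazy training in differentiable programming. *NeurIPS*, 2019.

Dang, H., Patil, P., and Rinaldo, A. Optimal unconstrained self-distillation in ridge regression: Strict improvements, precise asymptotics, and one-shot tuning. arXiv:2602.17565, 2026.

Daniely, A. SGD learns the conjugate kernel class of the network. *NeurIPS*, 2017.

Davis, D., Drusvyatskiy, D., Kakade, S., and Lee, J. D. Stochastic subgradient method converges on tame functions. *Found. Comput. Math.*, 20, 2020.

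Du, S. S., Hu, W., and Lee, J. D. Algorithmic regularization in learning deep homogeneous models: Layers are automatically balanced. *NeurIPS*, 2018.

Jacot, A., Gabriel, F., and Hongler, C. Neural tangent kernel: Convergence and generalization in neural networks. *NeurIPS*, 2018.

Johnson, R. and Zhang, T. Guided learning of nonconvex models through successive functional gradient optimization. *ICML*, 2020.

Kumar, A., Raghunathan, A., Jones, R., Ma, T., and Liang, P. Fine-tuning can distort pretrained features and underperform out-of-distribution. *ICLR*, 2022.

Laine, S. and Aila, T. Temporal ensembling for semi-supervised learning. *ICLR*, 2017.

Lecoiu, R., Mukherjee, D., and Sur, P. Self-distillation is optimal among spectral shrinkage estimators. arXiv:2605.17778, 2026.

Lei, L. and Jordan, M. I. Less than a single pass: Stochastically controlled stochastic gradient. *AISTATS*, 2017.

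Li, Z. and Arora, S. An exponential learning rate schedule for deep learning. *ICLR*, 2020.

Lyu, K. and Li, J. Gradient descent maximizes the margin of homogeneous neural networks. *ICLR*, 2020.

Mobahi, H., Farajtabar, M., and Bartlett, P. L. Self-distillation amplifies regularization in Hilbert space. *NeurIPS*, 2020.

Neu, G. and Rosasco, L. Iterate averaging as regularization for stochastic gradient descent. *COLT*, 2018.

Pareek, D., Du, S. S., and Oh, S. Understanding the gains from repeated self-distillation. *NeurIPS*, 2024.

Pereyra, G., Tucker, G., Chorowski, J., Kaiser, Ł., and Hinton, G. Regularizing neural networks by penalizing confident output distributions. arXiv:1701.06548, 2017.

Riedl, K., Spiliopoulos, K., and Sirignano, J. Convergence analysis of Newton's method for neural networks in the overparameterized limit. arXiv:2605.08352, 2026.

Smale, S. A convergent process of price adjustment and global Newton methods. *J. Math. Econom.*, 3, 1976.

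Wang, Y. Convergence of gradient descent for general neural network architectures beyond the NTK regime. arXiv:2606.23364, 2026.

Zhang, G., Martens, J., and Grosse, R. Fast convergence of natural gradient descent for over-parameterized neural networks. *NeurIPS*, 2019.

## A. Proofs

**Conventions.** The symbol $\Lambda$ denotes a quantity bounded by an absolute power of $1/\eta$, and its value may change from line to line. Under Assumption 2.1, each of $\Gamma$, $S$, $K$ and $1/\mu$ is such a quantity, as is any absolute constant. For each of the finitely many exponents $a>0$ used below, a large enough $C$ ensures $\Lambda\alpha^a\le\varepsilon\delta/10$.

On the ball $\|\theta-\theta_0\|\le r+1$, we have $\|f_\theta\|\le\Gamma$ and $\|J\|\le\Gamma$, and $J$ is $2\Gamma$-Lipschitz. Hence $\ell$, $\nabla\ell$, $G$ and $d$ are bounded by $\Lambda$ and are $\Lambda$-Lipschitz there.

Linearity of the last layer enters through the identity
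$$
J\,(A,0)=f_\theta(x). \tag{6}
$$

For a function $W(s,\theta)$, write $\mathcal DW=\partial_sW+\nabla_\theta W^\top d$ for its derivative along the exact flow. On a curve with $\|\vartheta'-d(\vartheta)\|\le\zeta$,
$$
\frac{\mathrm d}{\mathrm ds}W(s,\vartheta(s))\le\mathcal DW+\zeta\|\nabla_\theta W\| . \tag{7}
$$
Taking $W=\ell$ gives
$$
\frac{\mathrm d}{\mathrm ds}\ell(\vartheta)\le-\mu\|d(\vartheta)\|^2+\Lambda\zeta . \tag{8}
$$

### A.1 Proof of Proposition 2.1

**One stage.** Condition on $\theta_t$, and suppose that $\|\theta_t-\theta_0\|\le r$. The stochastic gradient at $\theta=\theta_t+\Delta$ is
$$
\big\langle J(\theta)^\top\big[p(f_\theta)-p(f_{\theta_t})+\alpha(p(f_{\theta_t})-y)\big]\big\rangle_B+\alpha\lambda(\theta-\theta^\circ).
$$
For $\|\Delta\|\le1$, Taylor's theorem writes it as $G_B\Delta+\alpha g_B+e$, where
$$
\|e\|\le\Lambda(\|\Delta\|^2+\alpha\|\Delta\|).
$$
Here $G_B$ and $g_B$ are the mini-batch versions of $G(\theta_t)$ and $\nabla\ell(\theta_t)$, and $0\preceq\eta G_B\preceq I$.

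Let $\Delta_j$ be the true displacement after $j$ steps. Using the same mini-batches, define
$$
\tilde\Delta_0=0,\qquad \tilde\Delta_{j+1}=(I-\eta G_{B_j})\tilde\Delta_j-\eta\alpha g_{B_j}.
$$
Then $\|\tilde\Delta_j\|\le\Lambda\alpha j$, so $\mathbb E\|\tilde\Delta_N\|^2\le\Lambda\alpha^2$. Independence of the mini-batches gives
$$
\mathbb E[\tilde\Delta_{j+1}-\tilde\Delta_j]=-\eta\alpha(I-\eta G)^j\nabla\ell .
$$
Since $N$ is independent of the mini-batches,
$$
\mathbb E\tilde\Delta_N=-\eta\alpha\sum_{j\ge0}(1+\eta\mu)^{-j-1}(I-\eta G)^j\nabla\ell=\alpha\,d(\theta_t).
$$

Put $N_0=\alpha^{-1/8}$. We claim that $\|\Delta_j-\tilde\Delta_j\|\le\Lambda\alpha^{13/8}\le\alpha$ for $j\le N_0$. Suppose that the difference is at most $\alpha$ at all earlier steps. At those steps, $\|\Delta\|\le\Lambda\alpha^{7/8}\le1$, so $\|e\|\le\Lambda\alpha^{7/4}$. The maps $I-\eta G_B$ are contractions, so at most $N_0$ such errors add up, and the claim follows by induction. Also,
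$$
\Pr(N>N_0)\le\mathbb EN^{16}/N_0^{16}\le\Lambda\alpha^2 .
$$

**All stages.** Let $\vartheta$ start at $\theta_0$ and have velocity $d(\theta_t)$ on $(\alpha t,\alpha(t+1))$. Stop the algorithm at the first $t$ with $\|\theta_t-\theta_0\|>r$, if there is one.

There are at most $S/\alpha$ stages, so all of them have $N\le N_0$ except with probability $\Lambda\alpha$. The sums of $\tilde\Delta_N-\alpha d(\theta_t)$ over stages form a martingale with second moment at most $\Lambda\alpha$. By Doob's inequality, its norm stays below $\alpha^{1/4}$ except with probability $\Lambda\alpha^{1/2}$. Thus, with probability at least $1-\delta$,
$$
\|\theta_t-\vartheta(\alpha t)\|\le\alpha^{1/4}+\Lambda\alpha^{5/8}\le2\alpha^{1/4}
$$
up to and including the stopping stage.

Let $S_*$ be the first time at which $\|\vartheta-\theta_0\|=r-1$, or $S$ if there is none. The last bound shows that the algorithm does not stop at any $t$ with $\alpha t\le S_*$. Since $d$ is bounded and Lipschitz, $\|\vartheta'-d(\vartheta)\|\le\Lambda\alpha^{1/4}\le\zeta$ on $[0,S_*]$.

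Integrating (8) and using $\ell\ge0$ gives $\int_0^{S_*}\|d(\vartheta)\|^2\,\mathrm ds\le(K+1)/\mu$. By Cauchy–Schwarz, the length of the curve up to $S_*$ is at most $\sqrt{S(K+1)/\mu}+S\zeta<r-1$. Hence $S_*=S$. ∎

### A.2 Proof of Proposition 2.2

For the squared loss, $H=I$. By (6),
$$
(G+\mu I)d^\sharp+\nabla\ell
=\Big\langle J^\top\Big(\frac{f_\theta}c-y\Big)\Big\rangle+\Big(\lambda_s\frac Ac,\ \lambda(w-w_0)\Big)
=c\,\nabla_\theta V .
$$
Multiplying by $(G+\mu I)^{-1}$ gives the decomposition.

Since $c'=1-c$, motion with velocity $d^\sharp$ keeps $A/c$, $w$ and $f_\theta/c$ constant. The coefficients $\lambda_s$ and $\lambda/c$ in (1) are nonincreasing in $s$. Therefore $\partial_sV+\nabla_\theta V^\top d^\sharp\le0$, and
$$
\mathcal DV\le-c\,\nabla_\theta V^\top(G+\mu I)^{-1}\nabla_\theta V\le0 . \qquad∎
$$

### A.3 Proof of Theorem 2.1

We have $\ell(\theta_0)\le\frac12+\Lambda\alpha\le K$, so we may work on the event of Proposition 2.1. Put $s_0=\zeta^{1/3}$.

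**The start.** Since $\|\theta_0-\theta^\circ\|\le\alpha\le s_0^2$ and $d$ is bounded and Lipschitz,
$$
\vartheta(s_0)=\theta^\circ+s_0\,d(\theta^\circ)+O(\Lambda s_0^2). \tag{9}
$$
At $\theta^\circ$, the $w$-block of $J$ vanishes. Hence $d(\theta^\circ)=(A_\mu,0)$, where $A_\mu$ attains $\rho_\mu(w_0)$. As $c(s_0)=s_0(1+O(s_0))$, at time $s_0$ we have
$$
A/c=A_\mu+O(\Lambda s_0),\qquad w=w_0+O(\Lambda s_0^2).
$$
So $V(s_0,\vartheta(s_0))\le\rho+\Lambda s_0$.

**Afterwards.** For $s\ge s_0$, we have $\|\nabla_\theta V\|\le\Lambda/s_0^2$. By (7) and Proposition 2.2,
$$
V(s,\vartheta(s))\le\rho+\Lambda s_0\qquad(s_0\le s\le S). \tag{10}
$$
The same gradient bound shows that (10) also holds for $V(\alpha t,\theta_t)$ when $\alpha t\ge s_0$. Since $\lambda_s\ge\lambda$, we have $\rho_\lambda(w)\le V(s,\theta)$, which gives (4).

Next write $f_\theta-y=c\,(f_\theta/c-y)-(1-c)y$. Convexity of the squared norm and $\lambda_s\ge c\lambda$ give
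$$
\ell(\theta)\le c\,V(s,\theta)+(1-c)\ell^\circ , \tag{11}
$$
and (2) follows.

For (3), write $d=d^0-\lambda(G+\mu I)^{-1}(\theta-\theta^\circ)$. The second term cannot increase $\|\theta-\theta^\circ\|$. The vector $d^0$ minimizes $\langle\|Jv+f_\theta-y\|^2\rangle+\mu\|v\|^2$ over $v$. Comparing it with $v=d^\sharp$ gives
$$
\mu\|d^0\|^2\le\langle\|f_\theta/c-y\|^2\rangle+\mu(1-c)^2\|A/c\|^2\le2V .
$$
So $\|\vartheta-\theta^\circ\|$ grows at rate at most $\sqrt{2\rho/\mu}+\Lambda\sqrt{s_0}$ after time $s_0$. Together with (9), this gives (3).

Finally, if $\alpha t<s_0$, then $\|\theta_t-\theta^\circ\|\le\Lambda s_0$. All three claims then follow by Lipschitz continuity, using $A_\mu$ as the competitor in (4). ∎

### A.4 A potential for the cross-entropy loss

Let $\lambda=0$. In this subsection and the next, the logistic loss is treated as the two-class softmax loss with logits $(f,0)$, so that $K=2$ in the formulas. Define
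$$
\pi(m)=\frac{e^m}{e^m+K-1},\qquad b=\log\big(1+K(e^s-1)\big),\qquad \bar\pi=\pi(b),\qquad \beta=\frac1{b\bar\pi}.
$$
Then $\bar\pi=1-(1-1/K)e^{-s}$. This is the probability of the true class for a model that follows the guide exactly. Differentiation gives
$$
b'=\frac1{\bar\pi},\qquad \frac{b'}b=\beta,\qquad \frac{\beta'}\beta=-\beta-\frac{1-\bar\pi}{\bar\pi}. \tag{12}
$$

For one example, we use the following quantities.

- The margin $m$ is defined by $\pi(m)=p_y(f)$, the probability of the true class. We abbreviate $\pi=\pi(m)$.
- $q$ is the distribution $p(f)$ conditioned on the wrong classes.
- $\kappa$ is the Kullback–Leibler divergence of $q$ from the uniform distribution on those classes.
- $\nu$ is the variance of the logits under $q$.

With two classes, $\kappa=\nu=0$.

Let $\Omega(f)$ be the divergence of $p(f)$ from the uniform distribution, so that $\nabla\Omega=Hf$. The chain rule for divergences gives $\Omega=\omega(m)+(1-\pi)\kappa$, where $\omega(0)=0$ and $\omega'(m)=\pi(1-\pi)m$. Define
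$$
u=L_y(f)+\beta\Omega(f)-\big[-\log\bar\pi+\beta\omega(b)\big],\qquad U(s,\theta)=\langle u\rangle+\frac{\beta\mu}2\|A\|^2 .
$$
Then $u=u_0(m)+\beta(1-\pi)\kappa$, where $u_0(b)=0$ and
$$
u_0'(m)=\beta(1-\pi)(m\pi-b\bar\pi). \tag{13}
$$
Primes on $\omega$, $u_0$ and, below, $\psi_0$ denote derivatives in $m$. The right side of (13) has the sign of $m-b$, so $u\ge u_0\ge0$.

By (6), $\nabla_\theta U=\nabla\ell+(G+\mu I)(\beta A,0)$. This gives the analogue of Proposition 2.2:
$$
d=(\beta A,0)-(G+\mu I)^{-1}\nabla_\theta U .
$$
The second term decreases $U$. Dropping it, we get
$$
\mathcal DU\le\langle\psi\rangle+\gamma\,\frac{\beta\mu}2\|A\|^2,\qquad \psi:=\partial_su+\beta f^\top\nabla_fu,\qquad \gamma:=2\beta+\frac{\beta'}\beta\le\beta . \tag{14}
$$

We now compute $\psi$. Since $u_0'(b)=0$, we have $\partial_su=\beta'(\Omega-\omega(b))$. The true logit exceeds the $q$-mean of the wrong logits by $m-\kappa$. Hence
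$$
f^\top\nabla L_y=-(1-\pi)(m-\kappa),\qquad f^\top Hf=\pi(1-\pi)(m-\kappa)^2+(1-\pi)\nu .
$$
Substituting,
$$
\psi=\psi_0(m)+\beta(1-\pi)\Big[\Big(1+\frac{\beta'}\beta+\beta\pi(\kappa-2m)\Big)\kappa+\beta\nu\Big], \tag{15}
$$
where $\psi_0(m)=\beta m\,u_0'(m)+\beta'(\omega(m)-\omega(b))$. In particular, $\psi_0(b)=0$.

From (13) and (12),
$$
u_0''=-\pi u_0'+\beta\pi(1-\pi)\big(1+(1-\pi)m\big),\qquad \beta'=-\beta^2\big(1+(1-\bar\pi)b\big).
$$
Therefore, for $m\ne b$,
$$
\psi_0'=\beta(1-m\pi)u_0'+\beta^2\pi(1-\pi)m\big[(1-\pi)m-(1-\bar\pi)b\big]=\beta\,Z(m)\,u_0',
$$
where
$$
Z(m)=1+m\pi\,(Q-2),\qquad Q=\frac{m-b}{m\pi-b\bar\pi}.
$$
Integrating from $b$ to $m$ and using the sign of $u_0'$, we obtain
$$
\psi_0(m)\le\beta\,\Big(\sup_{\text{between }b\text{ and }m}Z\Big)\,u_0(m). \tag{16}
$$
Finally, monotonicity of $\pi$ gives $|m\pi-b\bar\pi|\ge\pi|m-b|$. Hence $Q\le1/\pi$ and
$$
Z(m)\le1+m(1-2\pi)\qquad(m\ge0). \tag{17}
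$$

### A.5 Proof of Theorem 2.2

**Monotonicity.** We claim that $Z\le1+b/(1+b)$ everywhere.

- If $m\ge0$, then $\pi\ge\frac12$, and (17) gives $Z\le1$.
- If $m\le-b$, then $|m|\tanh(|m|/2)\ge b\tanh(b/2)$. This is equivalent to $Q\ge2$, so $Z\le1$.
- If $-b<m<0$, then $Q\ge1$. Hence $Z-1\le|m|/(1+e^{|m|})\le b/(1+b)$.

By (14)–(16), $\mathcal DU\le\beta\big(1+\frac b{1+b}\big)U$. By (12), this coefficient is the logarithmic derivative of $b(1+b)$. So $W=U/(b(1+b))$ satisfies $\mathcal DW\le0$.

**The start.** Proposition 2.1 applies, because $\ell(\theta_0)\le\log2+\Lambda\alpha\le1$. Put $s_0=\zeta^{1/3}$, so that (9) holds as before. Let $\tilde y=2y-1$, so that $m=\tilde yf$, and let $\tilde A$ attain $\tilde\rho$. Since $H=\frac14$ at $f=0$, we have $d(\theta^\circ)=(2\tilde A,0)$.

At time $s_0$, we have $b=2s_0(1+O(s_0))$ and $\beta b=2+O(s_0)$. By (9), $A/b=\tilde A+O(\Lambda s_0)$ and $|m|\le\Lambda s_0$. Integrating (13) gives $u_0=\beta\big[(m-b)^2/8+O(\Lambda s_0^3)\big]$. Hence
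$$
W(s_0,\vartheta(s_0))=\tfrac14\Big[\big\langle(\tilde A\phi(w_0;x)-\tilde y)^2\big\rangle+4\mu\|\tilde A\|^2\Big]+O(\Lambda s_0)=\frac{\tilde\rho}2+O(\Lambda s_0).
$$
For $s\ge s_0$ we have $\|\nabla_\theta W\|\le\Lambda/s_0^2$. So (7) gives $W\le\tilde\rho/2+\Lambda s_0$ on $[s_0,S]$.

**From the potential to the loss.** Write the loss of one example as $L(m)=\log(1+e^{-m})$. For $m\le b/2$ we have $\beta m\pi\le\frac12$, so $-u_0'\ge-L'/2$. It follows that, for all $m$,
$$
L(m)\le L(b/2)+2u_0(m)\le e^{-b/2}+2u_0(m).
$$
Therefore
$$
\ell(\vartheta(s))\le e^{-b/2}+b(1+b)\tilde\rho+\Lambda s_0 .
$$
This also holds for $s<s_0$, where the right side exceeds $0.9$ and the left side does not.

Since $b(s)\ge s$, every value $b\in[0,\alpha t]$ is attained at some $s\le\alpha t$. By (8), the loss increases by at most $\Lambda\zeta$ between that time and $\alpha t$. This proves the first claim. The second follows by taking $b=2\log(1/\tilde\rho)$. ∎

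### A.6 Proof of Theorem 2.3

Let $\Lambda_0$ denote a quantity bounded by an absolute power of $2nKM(1)(1+\|A_0\|)/(\sigma\varepsilon)$. These quantities do not depend on $\mu$. A large $C_0$ therefore makes $\Lambda_0\sqrt\mu$ as small as we need. We then choose $C$ so that $\Lambda\zeta\le\sqrt\mu$. Proposition 2.1 applies, because $\ell(\theta_0)\le\max(\frac12,\log K)$.

**The start.** Stack all examples, so that $H$ becomes block diagonal. We have $y-p=Hv$, where $v=y-f$ for the squared loss and $v_i=y_i/p_{y_i}$ for the softmax loss. So $d$ minimizes
$$
\|H^{1/2}(\mathbf Jz-v)\|^2+n\mu\|z\|^2
$$
over $z$.

On a ball of radius $1/\Lambda_0$ around $\theta_0$, all outputs are at most $1$ in absolute value and $\mathbf J\mathbf J^\top\succeq\sigma^2I/4$. Comparing $d$ with $z=\mathbf J^+v$ shows that, on this ball,
$$
\|d\|\le\Lambda_0,\qquad \|H\mathbf Jd-(y-p)\|\le\Lambda_0\sqrt\mu .
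$$
Hence $\vartheta$ stays in the ball up to a time $s_1=1/\Lambda_0\le1$. During this time, $p'=y-p+O(\Lambda_0\sqrt\mu)$. Integrating,
$$
p\big|_{s_1}=y+e^{-s_1}\big(p\big|_0-y\big)+O(\Lambda_0\sqrt\mu),\qquad \|A\|\le\|A_0\|+1 . \tag{18}
$$

Put $S_1=\log(10/\varepsilon)$, so that $S_1\le\alpha T$. By (8), it suffices to prove $\ell(\vartheta(S_1))\le\varepsilon/2$.

**Squared loss.** By (18), $V\le\Lambda_0\sqrt\mu$ at time $s_1$. By Proposition 2.2 and (7), a bound of this form persists up to $S_1$. Then (11) gives $\ell(\vartheta(S_1))\le\Lambda_0\sqrt\mu+\varepsilon/20\le\varepsilon/2$.

**Softmax loss.** The main term in (18) is the point with $m=b$ and $\kappa=0$, at which $u=0$. At time $s_1$, all probabilities are at least $e^{-2}/K$, and in that range $u$ is $\Lambda_0$-Lipschitz as a function of $p$. So $U\le\Lambda_0\sqrt\mu$ at time $s_1$.

On $[s_1,S_1]$, the numbers $b$, $\beta$, $\bar\pi$ and $1-\bar\pi$ all lie in $[1/\Lambda_0,\Lambda_0]$. Fix a sufficiently small $\xi=1/\Lambda_0$ with $\xi\le\min(1,b(s_1))$. Call an example *near* if $|m-b|\le\xi$ and its wrong-class logits differ from each other by at most $\xi$. We prove two facts.

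*(i) If all examples are near, then $\mathcal D(\beta U)\le0$.*

At $m=b$, the bound (17) on $\beta Z$ equals $\beta+(1-\bar\pi)/\bar\pi-1$. For small $\xi$, the final $-1$ absorbs the variation over $|m-b|\le\xi$. So (16) and (12) give $\psi_0\le-(\beta'/\beta)\,u_0$.

For the second term of (15), let $q_z\propto q^z$ for $z\in[0,1]$. Then
$$
\kappa=\int_0^1z\operatorname{Var}_{q_z}(f)\,\mathrm dz,\qquad q_z\ge e^{-\xi}q .
$$
Hence $\nu\le2e^\xi\kappa$. We also have $\kappa\le\xi$. The square bracket in (15) is therefore at most
$$
(\gamma-1+\Lambda_0\xi)\,\kappa\le\beta\kappa,
$$
where this $\Lambda_0$ does not depend on $\xi$. Since $\beta\le-\beta'/\beta$, (14) yields $\mathcal DU\le-(\beta'/\beta)\,U$, which is (i).

*(ii) If some example is not near, then $U\ge1/\Lambda_0$.*

By (13), $|u_0'|\ge\beta\pi(1-\pi)|m-b|$ on $[b-\xi,b+\xi]$. So $|m-b|>\xi$ implies $u_0\ge1/\Lambda_0$.

Otherwise, two wrong-class logits differ by more than $\xi$, so $\max q-\min q\ge\xi/(2K)$. Pinsker's inequality gives $\kappa\ge\xi^2/(8K^2)$. Also $1-\pi\ge(1-\bar\pi)/e$. Hence $u\ge1/\Lambda_0$ in this case too. Dividing by $n$ proves (ii).

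Now combine the two facts. At time $s_1$, $U$ is below the threshold in (ii). While it stays below, all examples are near, so (i) and (7) give $U\le\Lambda_0\sqrt\mu$. For large $C_0$, this is less than half the threshold. By continuity, the threshold is never reached on $[s_1,S_1]$.

Thus every example is near at time $S_1$, and its loss is at most
$$
\frac{1-\pi}\pi\le e^\xi\,\frac{1-\bar\pi}{\bar\pi}\le\frac{e\,\varepsilon}{9}<\frac\varepsilon2 . \qquad∎
$$

### A.7 Proof of Theorem 2.4

We use the following chain rule (Davis et al., 2020). Let $h$ be locally Lipschitz and semialgebraic, and let $\theta(\tau)$ be absolutely continuous. Then for almost every $\tau$, the derivative of $h(\theta(\tau))$ equals $v^\top\dot\theta$ for every Clarke subgradient $v$ of $h$ at $\theta(\tau)$. Applied to each output coordinate, this gives $\dot f=J\dot\theta$ almost everywhere.

Norms and adjoints on the output side are taken in $L^2(P)$. Let $\Phi$ be the linear map $A\mapsto A\phi(w;\cdot)$. It is the $A$-block of every Clarke Jacobian. Write $J_w$ for the other block.

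**A potential.** Put $c=1-e^{-\alpha\tau}$, let a bar denote division by $c$, and let $z=\bar g-\bar f$. Then (5) becomes
$$
\dot{\bar A}=\Phi^*z-\frac{\dot c}c\bar A,\qquad \dot w=c\,J_w^*z,\qquad \dot{\bar g}=-\mu z-\frac\alpha c(\bar g-y),
$$
and $\dot{\bar f}=\Phi\dot{\bar A}+J_w\dot w/c$. Define
$$
E=\frac{\mu c}\alpha\|z\|^2+\|\bar g-y\|^2+\mu(1-c)\|\bar A\|^2 .
$$
Differentiating and substituting gives
$$
\dot E=-\frac{2c}\alpha\Big(\|\dot{\bar g}\|^2+\mu\|\dot{\bar A}\|^2+\frac\mu{c^2}\|\dot w\|^2\Big)+\mu(1-c)\|z\|^2-\mu\dot c\,\|\bar A\|^2 .
$$
The equation for $\bar g$ gives
$$
\mu\|z\|^2\le\frac2\mu\|\dot{\bar g}\|^2+\frac{2\alpha^2}{\mu c^2}\|\bar g-y\|^2 .
$$
So once $c\ge\alpha/\mu$, we have $\dot E\le(2\alpha/\mu)(\dot c/c^2)\,E$.

Fix $\tau_0>1/\mu$ and put $\iota=\alpha/(\mu c(\tau_0))$. As $\alpha\to0$, $\iota$ tends to $1/(\mu\tau_0)<1$. For small $\alpha$ and all $\tau\ge\tau_0$, Cauchy–Schwarz and Gronwall's inequality give
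$$
\|\bar f-y\|^2\le(1+\iota)\,E(\tau)\le(1+\iota)\,e^{2\iota}E(\tau_0). \tag{19}
$$

**The start.** Consider the interval $[0,\tau_0]$. While $\|w-w_0\|\le1$, the pair $(A,g)$ solves a linear system with bounded coefficients and forcing $O(\alpha)$. So $A$ and $g$ are $O(\alpha)$. Since $\|J_w\|=O(\|A\|)$, we get $w-w_0=O(\alpha^2)$.

Hence, uniformly over solutions, $(A,g,g-f)/\alpha$ converges as $\alpha\to0$ to the solution $(\hat A,\hat g,\hat z)$ of
$$
\dot{\hat A}=\Phi_0^*\hat z,\qquad \dot{\hat g}=y-\mu\hat z,\qquad \dot{\hat z}=y-(\Phi_0\Phi_0^*+\mu I)\hat z
$$
with zero initial values. Here $\Phi_0$ is $\Phi$ at $w_0$. Consequently,
$$
E(\tau_0)\to\frac{\mu}{\tau_0}\|\hat z(\tau_0)\|^2+\Big\|\frac{\hat g(\tau_0)}{\tau_0}-y\Big\|^2+\mu\Big\|\frac{\hat A(\tau_0)}{\tau_0}\Big\|^2 .
$$
As $\tau_0\to\infty$, $\hat z$ tends to $z_\infty=(\Phi_0\Phi_0^*+\mu I)^{-1}y$. The last expression then tends to $\mu^2\|z_\infty\|^2+\mu\|\Phi_0^*z_\infty\|^2=2\rho$.

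Choose $\tau_0$ large and then $\alpha_0$ small. By (19), $\frac12\|\bar f-y\|^2\le\rho+\varepsilon$ for all $\tau\ge\tau_0$. The claim follows by convexity, as in (11). For $\tau\le\tau_0$, it holds because $f$ and $c$ are both $O(\alpha)$. ∎

### A.8 Proof of Proposition 3.1

Let $z_i=w^\top x_i$ and $e_i=1-f_\theta(x_i)$. Initially $z_1=z_2=0.01$. The last layer $a=100$ fits both examples, so $\rho_\mu(w_0)\le5000\mu$.

While $z_1\ge0.01$, gradient flow reads
$$
\dot a=\tfrac12\big(e_1z_1+e_2\chi(z_2)\big),\qquad
\dot z_1=\tfrac a2\big(e_1-\tfrac12e_2\chi'(z_2)\big),\qquad
\dot z_2=\tfrac a2\big(-\tfrac12e_1+\tfrac5{16}e_2\chi'(z_2)\big).
$$
For the ReLU, $\chi'(0)$ may be any value in $[0,1]$.

As long as $e_1,e_2\ge0.9$, the weight $a$ is nonnegative and increasing, and $e_1,e_2\le1$. In this range,
$$
\frac a5\le\dot z_1\le\frac a2,\qquad \dot z_2\le-\frac a{16}\le-\frac{\dot z_1}8,\qquad \dot a\le z_1 .
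$$
So $a\dot a\le5z_1\dot z_1$, and both outputs are at most $az_1\le\sqrt5\,z_1^2$. This is below $0.1$ for $z_1\le0.17$. The estimates therefore hold until $z_1$ reaches $0.17$, and at that time $z_2\le-0.01$. Up to this time, $\ell\ge0.4$.

From then on, the second example contributes no gradient. The first residual obeys $\dot e_1=-\frac12(a^2+z_1^2)e_1$, so it stays positive and $z_2$ keeps decreasing. Hence $f_\theta(x_2)=0$ forever, and $\ell\ge\frac14$. ∎
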